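\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\d{{\rm d}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\newcommand{\var}{\textrm{Var}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Iterating the Doob Fiducial Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Doob fiducial distribution of Bissiri, Holmes and Walker is obtained by completing a sample with draws from a plug-in predictive. It then supplies a predictive of its own, so the construction can be run again, and we ask where repetition leads. In every regular one-parameter natural exponential family, starting from the maximum likelihood estimate when it exists, the iterates increase in convex order and converge, at each fixed sample size, to the Bayes posterior under the flat prior on the natural parameter. For the uniform model on $[0,\theta]$ we find all scale equivariant fixed points supported at or above the sample maximum $x_{(n)}$; most are not Bayesian. Starting from the estimate $x_{(n)}(1+c/n)$, there is a critical constant $c^*\in(1.57,1.71)$. The iterates collapse onto $x_{(n)}$ if $c<c^*$ and escape to infinity if $c>c^*$. At $c=c^*$ Fisher's fiducial distribution is recovered, when first the sample size and then the number of iterations tend to infinity.
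\end{abstract}

Keywords: Conjugate prior; Convex order; Fiducial inference; Martingale posterior; Phase transition.

\section{Introduction}

\citet{BHW} define a fiducial distribution by imputing the unseen part of an infinite sample and recording the limit of an estimator. The idea comes from \citet{Doob}, who showed that imputing from the predictives of a Bayes posterior gives back that posterior. To avoid a prior, each new observation is drawn instead from the model at the current estimate; see also \citet{FHW} and \citet{HW}.

In Doob's theorem the distribution that goes in is the one that comes out. In the fiducial version a point mass goes in and a spread out distribution comes out. A statistician who believes the output should predict with it, and will then obtain a second distribution, and from that a third. Does this process settle, and on what?

We answer the question for two classes of models, which between them contain the normal mean, gamma, exponential and one-parameter uniform examples of \citet{BHW}. For regular one-parameter natural exponential families, started at the maximum likelihood estimate, the process always settles and the limit is exactly a Bayes posterior. So the prior free construction selects a prior, namely the flat prior on the natural parameter. For the uniform model the outcome depends on the $1/n$ correction made to the sample maximum, and the unbiased estimate used by \citet{BHW} leads to the loss of all uncertainty.

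The closest work we know of is \citet{VPR}, where the construction is applied once to a variational posterior. In a Gaussian location model the output is shown there to be within $O(n^{-2})$ of the Bayes posterior in Kullback--Leibler divergence. For one application to a plug-in estimate in a regular model, \citet{FY} prove a Bernstein--von Mises theorem. Both results concern a single round and large samples. We are not aware of an earlier study of the iteration, and our identification of its limit in exponential families is exact at every sample size.

\subsection{The set up}

Let $(P_\theta)$ be a model and let $T_m$ be an estimator based on $m$ observations, with values in the parameter space and with update $T_{m+1}=h_m(T_m,X_{m+1})$. A \emph{rule} is a sequence $\Pi=(\Pi_n)_{n\ge1}$ of probability kernels, where $\Pi_n(t,\cdot)$ is the distribution reported for the parameter when $T_n=t$. Starting from $T_n=t$, a rule completes the sample through
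\begin{equation}\label{chain}
\theta_m\sim\Pi_m(T_m,\cdot),\qquad X_{m+1}\sim P_{\theta_m},\qquad T_{m+1}=h_m(T_m,X_{m+1}),\qquad m\ge n,
\end{equation}
with a fresh $\theta_m$ at each step.

\begin{definition}
Suppose that, for every $n$ and $t$, the chain \eqref{chain} converges a.s.\ to a limit $T_\infty$ in the parameter space. Then $\D\Pi$ is the rule for which $(\D\Pi)_n(t,\cdot)$ is the law of $T_\infty$. The rule $\Pi$ is self-consistent if $\D\Pi=\Pi$.
\end{definition}

We start from a plug-in rule $\Pi^{(0)}$, which consists of point masses, and put $\Pi^{(k+1)}=\D\Pi^{(k)}$. The examples of \citet{BHW} compute $\Pi^{(1)}$. Since \eqref{chain} can be written as $T_{m+1}=H_m(T_m,Z_m)$ with independent innovations, every later iterate is also a Doob fiducial distribution in the sense of their Definition 1.

\subsection{A first illustration}

Take the $N(\theta,1)$ model with $T_m$ the sample mean. Then $\Pi^{(k)}_n(t,\cdot)=N(t,v^{(k)}_n)$, where
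$$v_n^{(0)}=0,\qquad v_n^{(k+1)}=\sum_{m\ge n}\frac{1+v_m^{(k)}}{(m+1)^2}.$$
The sequence $1/n$ is a fixed point, because $\sum_{m\ge n}1/\{m(m+1)\}=1/n$. The same identity gives, by induction,
$$0<\frac1n-v_n^{(k)}\le\frac{1}{n(n+1)^k}.$$
So each round recovers part of the variance missed by the previous one, and the limit is $N(t,1/n)$.

The paper is arranged as follows. Section 2 collects facts on self-consistency and the convex order. Section 3 proves convergence for exponential families, and section 4 gives examples. Section 5 finds the fixed points and the phase transition for the uniform model. Section 6 lists the questions left open.

\section{Background}

Write $Kg(t)=\int g(y)\,K(t,\d y)$ for a kernel $K$. Let $Q^\Pi_m$ be the kernel taking $T_m$ to $T_{m+1}$ in \eqref{chain}, and let $Q^\Pi_{n,N}=Q_n^\Pi\cdots Q^\Pi_{N-1}$. The Markov property gives
\begin{equation}\label{markov}
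(\D\Pi)_n=Q^\Pi_{n,N}(\D\Pi)_N .
\end{equation}
For a self-consistent rule, $\Pi_m(T_m,\cdot)$ is therefore a martingale, and the imputed observations are conditionally identically distributed in the sense of \citet{BPR}. No exchangeability is assumed.

Let $M$ be an open interval with closure $\overline M$ in $\BR$. For probability measures $\alpha,\beta$ on $\overline M$ with the same finite mean, put
$$D(a)=\int(x-a)^+\,(\beta-\alpha)(\d x).$$
This function is 1-Lipschitz, vanishes outside $M$, and vanishes everywhere only if $\alpha=\beta$. For every Lipschitz convex $g$,
\begin{equation}\label{rep}
\int g\,\d\beta-\int g\,\d\alpha=\int_M D(a)\,g''(\d a).
\end{equation}
The convex order $\alpha\preceq\beta$ means that the means agree and $D\ge0$; see \citet[section 3.A]{SS}. For kernels and rules it is understood pointwise. We need three standard facts.

\begin{enumerate}[(a)]
\item If the means agree and there is an interval on which $\alpha\ge\beta$ as measures, and outside which $\alpha\le\beta$, then $\alpha\preceq\beta$. This is the cut criterion of \citet{KN}.
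\item If $\alpha\preceq\beta$, $\alpha\ne\beta$, and $g$ is Lipschitz and strictly convex, then $\int g\,\d\alpha<\int g\,\d\beta$. This follows from \eqref{rep}.
\item If $\alpha_1\preceq\alpha_2\preceq\cdots\preceq\beta$ and $\beta(M)=1$, then $\alpha_j$ converges in the Wasserstein distance $W_1$ to some $\alpha\preceq\beta$ with $\alpha(M)=1$. Indeed, the sequence is uniformly integrable and the integrals of $(x-a)^+$ converge. Mass at a finite left endpoint $e$ is excluded by testing with $\{1-(x-e)/\epsilon\}^+$ and letting $\epsilon\to0$, and likewise on the right.
\end{enumerate}

Convex order comparisons within an exponential family go back to \citet{Shaked}, and comparisons through a log-concave density ratio to \citet{Whitt}. \citet{BW} study preservation of convexity under Bayesian updating. Monotone iteration is a familiar method for recursive distributional equations \citep{AB}, and it is used with the convex order by \citet{MSS}. These ideas will give the existence of a limit. The main new step is to identify it.

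\section{Exponential family models}

Let $\nu$ be a $\sigma$-finite measure on $\BR$ with at least two support points, and let $\kappa(\theta)=\log\int e^{\theta x}\nu(\d x)$. We assume the family is \emph{regular}, meaning that $\Theta=\{\kappa<\infty\}$ is nonempty and open. Then $\mu=\kappa'(\theta)$ is an increasing bijection from $\Theta$ onto the interior $M$ of the convex hull of the support \citep[Theorem 3.6]{Brown}. We index the model by its mean, so that $P_\mu(\d x)=e^{\theta x-\kappa(\theta)}\nu(\d x)$, and write $V(\mu)=\kappa''(\theta)$ for the variance. The statistic is the sample mean,
$$T_{m+1}=(mT_m+X_{m+1})/(m+1),$$
started at $t\in M$. The initial rule is the maximum likelihood plug-in $\Pi_n^{(0)}(t,\cdot)=\delta_t$. A rule is \emph{centred} if $\Pi_n(t,\cdot)$ has mean $t$ for all $n\ge1$ and $t\in M$.

Let $B_n(t,\cdot)$ be the law of $\kappa'(\theta)$ when $\theta$ has density proportional to $e^{n\{\theta t-\kappa(\theta)\}}$. This is the posterior under the flat prior on $\theta$. By Theorems 1 and 2 of \citet{DY}, the density is integrable and the rule $B$ is centred. It is also self-consistent, by Doob's argument. Draw $\mu$ from $B_n(t,\cdot)$ and then $X_{n+1},X_{n+2},\ldots$ independently from $P_\mu$. By conjugacy $(T_m)$ is the chain \eqref{chain} for $B$, and $T_m\to\mu$ by the strong law.

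\begin{theorem}\label{th:main}
In a regular one-parameter natural exponential family the following hold.
\begin{enumerate}[i)]
\item All the iterates exist, $\Pi^{(0)}\preceq\Pi^{(1)}\preceq\cdots\preceq B$, and for every $n\ge1$ and $t\in M$,
$$\Pi_n^{(k)}(t,\cdot)\to B_n(t,\cdot)\quad\mbox{in $W_1$ as }k\to\infty.$$
\item If $\nu$ has exactly two support points, then $\Pi^{(1)}=B$. Otherwise $\Pi_n^{(k)}(t,\cdot)\ne B_n(t,\cdot)$ for all $k,n,t$, and no iterate is self-consistent.
\item Every centred self-consistent rule $\Lambda$ satisfies $B\preceq\Lambda$. If $\nu$ has bounded support, then $\Lambda=B$.
\end{enumerate}
\end{theorem}

For bounded support, part iii) is a converse to Doob's theorem. \citet{DY} use linearity of the posterior mean to single out conjugate priors among all priors. Here linearity is required at every sample size, but the rule is not assumed to come from a prior.

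\subsection{Proof of Theorem \ref{th:main}}

Let $\CC$ be the set of convex functions on $M$ with slopes in $[0,1]$, extended continuously to $\overline M$. Call a kernel $K$ from $M$ to $\overline M$ \emph{convex} if $K(t,\cdot)$ has mean $t$, is stochastically increasing in $t$, and $Kg$ is convex for every $g\in\CC$. Since $g(x)$ and $x-g(x)$ are nondecreasing, such a kernel maps $\CC$ into $\CC$. Compositions and pointwise $W_1$ limits of convex kernels are convex. A rule is convex if all its kernels are.

\begin{lemma}\label{lem:kernels}
The kernels $P(\mu,\cdot)=P_\mu$ and $B_n$ are convex. If $g\in\CC$ is strictly convex then so is $B_ng$, and so is $Pg$ when $\nu$ has at least three support points. If $\Pi_m$ is convex then $Q^\Pi_m$ is convex.
\end{lemma}

\begin{proof}
Both $P$ and $B_n$ have mean $t$ and are of the form $K(t,\d y)\propto e^{u(t)w(y)}\rho(\d y)$, with $u$ and $w$ strictly increasing. They have monotone likelihood ratio, so are stochastically increasing. Let $t=pt_1+(1-p)t_2$ with $t_1<t<t_2$. The density of $pK(t_1,\cdot)+(1-p)K(t_2,\cdot)$ with respect to $K(t,\cdot)$ is a strictly convex function of $w(y)$. The set where it is at most 1 is thus an interval, and (a) gives $Kg(t)\le pKg(t_1)+(1-p)Kg(t_2)$. The density equals 1 at no more than two points, so (b) gives the claims on strict convexity.

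For the last claim, $K=\Pi_mP$ is convex. Hence $Q_m^\Pi(t,\cdot)$ has mean $t$ and is stochastically increasing. For $g\in\CC$ put
$$F(s,t)=\int g\Big(\frac{ms+x}{m+1}\Big)K(t,\d x).$$
This is Lipschitz and convex in each variable. It is also supermodular, because for $s'>s$ the integrand of $F(s',t)-F(s,t)$ is nondecreasing in $x$. Therefore, for $h>0$, both $F(t+h,t+h)-F(t,t+h)$ and $F(t,t+h)-F(t,t)$ are nondecreasing in $t$. So is their sum, and $Q^\Pi_mg(t)=F(t,t)$ is convex.
\end{proof}

For $f\in\CC$ define $R_{m,t}f(\mu)=\int f\{(mt+x)/(m+1)\}\,P_\mu(\d x)$. By Lemma \ref{lem:kernels}, for any centred rule,
\begin{equation}\label{onestep}
Q_m^\Pi f(t)=\Pi_m(R_{m,t}f)(t),\qquad (m+1)R_{m,t}f\in\CC .
\end{equation}
If $\Lambda$ is centred and self-consistent, then \eqref{markov} and Jensen's inequality show that its chain is integrable and
\begin{equation}\label{jensen}
Q^\Lambda_{n,N}\preceq\Lambda_n .
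\end{equation}

\begin{lemma}\label{lem:compare}
Let $\Pi\preceq\Lambda$ be centred rules, one convex and the other convex or self-consistent. Then $Q^\Pi_{n,N}\preceq Q^\Lambda_{n,N}$ for all $N\ge n$.
\end{lemma}

\begin{proof}
Fix $g\in\CC$ and use backward induction. Suppose that $f_1=Q^\Pi_{m+1,N}\,g$ and $f_2=Q^\Lambda_{m+1,N}\,g$ satisfy $f_1\le f_2$. One of the two, say $f$, lies in $\CC$. By \eqref{onestep},
$Q_m^\Pi f_1\le Q_m^\Pi f\le Q_m^\Lambda f\le Q_m^\Lambda f_2$.
\end{proof}

\begin{lemma}\label{lem:limit}
The iterates exist and are convex. They increase in convex order and converge pointwise in $W_1$ to a centred self-consistent rule $\Pi^{(\infty)}\preceq B$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the class of convex rules $\Pi\preceq B$. For $\Pi\in\mathcal A$ the chain $(T_N)$ is a martingale, so its laws increase in convex order. They are bounded by $B_n(t,\cdot)$, by Lemma \ref{lem:compare} and \eqref{jensen}. By martingale convergence and (c), the chain converges a.s.\ within $M$, we have $\D\Pi\in\mathcal A$, and
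\begin{equation}\label{sup}
(\D\Pi)_ng=\sup_NQ^\Pi_{n,N}\,g,\qquad g\in\CC.
\end{equation}
By Lemma \ref{lem:compare}, $\D$ preserves the order on $\mathcal A$. As $\Pi^{(0)}$ is the least element of $\mathcal A$, the iterates increase, and by (c) they converge to some $\Pi^{(\infty)}\in\mathcal A$.

Write $Q^{(k)}$ for the kernels belonging to $\Pi^{(k)}$. We show by backward induction on $m$ that $Q^{(k)}_{m,N}\,g\uparrow Q^{(\infty)}_{m,N}\,g$ for $g\in\CC$. Suppose that $f_l=Q^{(l)}_{m+1,N}\,g$ increases to $f=Q^{(\infty)}_{m+1,N}\,g$. By \eqref{onestep}, $Q_m^{(k)}f_l$ is nondecreasing in both $k$ and $l$. Letting $k\to\infty$ and then $l\to\infty$ shows that its supremum is $Q^{(\infty)}_mf$. This is also the limit along $k=l$, which completes the induction. Exchanging the suprema over $k$ and $N$ in \eqref{sup} now gives $\D\Pi^{(\infty)}=\Pi^{(\infty)}$.
\end{proof}

The next lemma identifies the limit when the support is bounded. A suitably scaled distance from $B$ turns out to be a submartingale, and an identity for the variance forces it to tend to zero.

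\begin{lemma}\label{lem:unique}
Let $\nu$ have bounded support and let $\Lambda$ be centred and self-consistent. If $\Lambda\preceq B$ or $B\preceq\Lambda$, then $\Lambda=B$.
\end{lemma}

\begin{proof}
After an affine change, $M=(0,1)$. Let $\Delta_m=\pm(B_m-\Lambda_m)$, with the sign that makes it nonnegative on convex functions, and put
$$D_m(t,a)=\int(\mu-a)^+\Delta_m(t,\d\mu),\qquad d_m(t)=\sup_aD_m(t,a).$$
By \eqref{rep}, $d_m=\sup_{g\in\CC}\Delta_mg$. By \eqref{markov},
$$B_m-\Lambda_m=(Q^B_m-Q_m^\Lambda)B_{m+1}+Q_m^\Lambda(B_{m+1}-\Lambda_{m+1}).$$
So \eqref{onestep} gives, for $g\in\CC$,
$$\Delta_mg(t)=\Delta_m(R_{m,t}B_{m+1}g)(t)+Q^\Lambda_m\Delta_{m+1}g(t)\le\frac{d_m(t)}{m+1}+Q_m^\Lambda d_{m+1}(t).$$
Taking the supremum over $g$ and rearranging,
\begin{equation}\label{submart}
m\,d_m\le Q_m^\Lambda\{(m+1)d_{m+1}\}.
\end{equation}

Next let $v_m(t)$ be the variance of $\Lambda_m(t,\cdot)$, and let $w_m=\Lambda_mV$. From \eqref{markov} and the law of total variance,
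$$w_m=Q_m^\Lambda w_{m+1},\qquad v_m=Q_m^\Lambda v_{m+1}+\frac{v_m+w_m}{(m+1)^2}.$$
Hence $e_m=v_m-w_m/m$ satisfies $Q_m^\Lambda e_{m+1}=\{1-(m+1)^{-2}\}e_m$. The martingale increments obey $|T_{m+1}-T_m|\le1/(m+1)$, so $v_N\le1/N$ and $|e_N|\le1/N$. Since $\prod_m\{1-(m+1)^{-2}\}>0$, it follows that $e_m=0$, that is, $mv_m=\Lambda_mV$. The same argument applies to $B$. Subtracting,
\begin{equation}\label{variance}
m\,\Delta_m(\mu^2)=\Delta_mV .
\end{equation}

The second derivative of $V$ need not be bounded above, so we smooth it. Differentiating in $\mu$ gives $(V^2)'=2\kappa'''$ and $(V^2)''=2\kappa''''/\kappa''$. As $|X-\mu|\le1$, we have $|\kappa'''|\le\kappa''$ and $\kappa''''\le\E(X-\mu)^4\le\kappa''$. Thus $|V'|\le1$ and $(V^2)''\le2$. The function $W=(V^2+m^{-2})^{1/2}$ is therefore Lipschitz and satisfies $WW''+(W')^2\le1$, whence $W''\le m$. So $m\mu^2/2-W$ is convex, and $\Delta_mW\le m\Delta_m(\mu^2)/2$. Now $V=W-\chi_m/m$, where
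$$\chi_m=(1+m^2V^2)^{1/2}-mV\in(0,1],$$
and \eqref{variance} yields $m^2\Delta_m(\mu^2)/2\le(B_m+\Lambda_m)\chi_m$. Also $\Delta_m(\mu^2)/2=\int D_m\,\d a\ge d_m^2$, because $D_m$ is nonnegative and 1-Lipschitz in $a\in\BR$. We conclude that
\begin{equation}\label{small}
(m\,d_m)^2\le(B_m+\Lambda_m)\chi_m\le2 .
\end{equation}

Run the chain for $\Lambda$ from $T_n=t$, so that $T_m\to T_\infty\in M$ a.s. The measures $B_m(T_m,\cdot)$ and $\Lambda_m(T_m,\cdot)$ have mean $T_m$ and variance at most $1/m$, and $\chi_m\to0$ uniformly on compact subsets of $M$. By \eqref{submart} and \eqref{small}, $m\,d_m(T_m)$ is a bounded nonnegative submartingale tending to 0 a.s. Hence $d_n(t)=0$.
\end{proof}

We can now prove part i). For bounded support it follows from Lemmas \ref{lem:limit} and \ref{lem:unique}. In general, restrict $\nu$ to $[-\ell,\ell]$ for large $\ell$, and mark the objects of the restricted family with a superscript $\ell$. The intervals $M^\ell$ increase to $M$. For $\mu\in M^\ell$ the density $\d P^\ell_\mu/\d P_\mu$ is an exponential function on $[-\ell,\ell]$ and zero elsewhere, so $P_\mu^\ell\preceq P_\mu$ by (a).

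Suppose that $\Pi^{\ell,(k)}\preceq\Pi^{(k)}$ on $M^\ell$, as is the case for $k=0$. For $f\in\CC$ and $t\in M^\ell$,
$$\Pi_m^{\ell,(k)}(R^\ell_{m,t}f)(t)\le\Pi_m^{\ell,(k)}(R_{m,t}f)(t)\le\Pi_m^{(k)}(R_{m,t}f)(t).$$
The induction in Lemma \ref{lem:compare}, with $f=f_2$, and then \eqref{sup} give $\Pi^{\ell,(k+1)}\preceq\Pi^{(k+1)}$ on $M^\ell$. Letting $k\to\infty$ and using the bounded case,
$$B_n^\ell(t,\cdot)\preceq\Pi_n^{(\infty)}(t,\cdot)\preceq B_n(t,\cdot),\qquad t\in M^\ell.$$
As $\ell\to\infty$, we have $\kappa^\ell\uparrow\kappa$ on $\BR$ and $(\kappa^\ell)'\to\kappa'$ on $\Theta$. The integrable functions $e^{n\{\theta t-\kappa^\ell(\theta)\}}$ decrease to $e^{n\{\theta t-\kappa(\theta)\}}$, so their integrals converge. For $g(\mu)=(\mu-a)^+$, Fatou's lemma gives
$$B_ng(t)\le\liminf_\ell B_n^\ell g(t)\le\Pi_n^{(\infty)}g(t).$$
Therefore $\Pi^{(\infty)}=B$.

For part ii), if there are two support points then $P_\mu$ is affine in $\mu$. All centred rules then have the same chain, and $\Pi^{(1)}=\D B=B$. Otherwise take a strictly convex $g\in\CC$. By Lemma \ref{lem:kernels}, $R_{n,t}B_{n+1}g$ is strictly convex. If $\Pi_n^{(k)}(t,\cdot)\ne B_n(t,\cdot)$, as holds for $k=0$, then \eqref{markov}, \eqref{onestep} and (b) give
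$$\Pi^{(k+1)}_ng(t)\le\Pi_n^{(k)}(R_{n,t}B_{n+1}g)(t)<B_n(R_{n,t}B_{n+1}g)(t)=B_ng(t).$$
So no iterate agrees with $B$ at any $(n,t)$. A self-consistent iterate would equal the limit $B$, so there is none.

For part iii), $\Pi^{(0)}\preceq\Lambda$ by Jensen's inequality. If $\Pi^{(k)}\preceq\Lambda$, then Lemma \ref{lem:compare}, \eqref{jensen} and \eqref{sup} give $\Pi^{(k+1)}\preceq\Lambda$. Hence $B\preceq\Lambda$ by part i), and Lemma \ref{lem:unique} gives equality for bounded support. This proves Theorem \ref{th:main}.

\section{Illustrations}

\subsection{Exponential model}

For exponential data with sample mean $t$, \citet{BHW} obtain the law of $t\prod_{m\ge n}(m+Z_m)/(m+1)$, with $(Z_m)$ independent standard exponential. Theorem \ref{th:main} places this strictly below the inverse gamma distribution with parameters $(n+1,nt)$ in convex order, and the iterates converge to the latter. Fisher's fiducial distribution \citep{Fisher} is inverse gamma with parameters $(n,nt)$. So the iteration, which returned Fisher's answer for the normal mean, does not do so in general.

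\subsection{Poisson and Bernoulli models}

For Poisson data with $t>0$ the iterates increase to the gamma distribution with shape $nt$ and rate $n$, without ever reaching it. For Bernoulli data with $0<t<1$ the plug-in chain is a P\'olya urn. Its limit has the $\mbox{Beta}(nt,n-nt)$ distribution, and further rounds change nothing.

\section{Uniform model}

Now let $P_\theta$ be uniform on $[0,\theta]$ and let $T_m$ be the sample maximum. Call a rule \emph{equivariant} if $\Pi_n(t,\cdot)$ is the law of $te^{\eta_n}$, where $\eta_n$ is a finite nonnegative random variable whose law does not depend on $t$. Fisher's fiducial distribution corresponds to $\eta_n$ exponential with rate $n$.

In \eqref{chain} we have $X_{m+1}=T_me^{\eta_m-Z_m}$, with $Z_m$ standard exponential. Thus $\D$ replaces $\eta_n$ by
\begin{equation}\label{unif}
\eta_n'=\sum_{m\ge n}(\eta_m-Z_m)^+,
\end{equation}
where all the variables on the right are independent. We first describe the fixed points.

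\begin{theorem}\label{th:fixed}
The self-consistent equivariant rules are in one-to-one correspondence with the finite measures $\sigma$ on $(0,1]$, through
\begin{equation}\label{fixed}
\E\,e^{-\lambda\eta_n}=\left\{1+\frac1{b_n}\int\frac{\lambda\rho^{n-1}}{\rho+\lambda(1-\rho)}\,\sigma(\d\rho)\right\}^{-1},\qquad\lambda>0,
\end{equation}
where $b_1=1$ and $b_{n+1}=b_n+\int\rho^{n-1}\sigma(\d\rho)$. Such a rule is the sequence of posteriors under a $\sigma$-finite prior if and only if $\sigma=w\delta_1$ for some $w>0$. Fisher's rule is $\sigma=\delta_1$.
\end{theorem}

So here self-consistency is much weaker than being Bayesian. For example, $\sigma=\delta_{1/2}$ gives a self-consistent rule which puts an atom on the current sample maximum at every sample size.

We next iterate from the estimate $x_{(n)}e^{c_n/n}$, where $c_n\ge0$ and $c_n\to c\in(0,\infty)$. This covers $x_{(n)}(1+c/n)$, and the unbiased choice of \citet{BHW} has $c=1$. Let $\eta_n^{(0)}=c_n/n$ and define $\eta_n^{(k)}$ by repeating \eqref{unif}.

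\begin{theorem}\label{th:phase}
Every $\eta_n^{(k)}$ is finite a.s. For each $k$, as $n\to\infty$, $n\eta_n^{(k)}$ converges in distribution to a variable $\xi_k$ whose law depends only on $c$ and $k$. There is a constant $c^*\in(1.57,1.71)$ such that, as $k\to\infty$:
\begin{enumerate}[i)]
\item if $c<c^*$, then $\eta_n^{(k)}\to0$ in probability for every $n\ge1$;
\item if $c>c^*$, then $\eta_n^{(k)}\to\infty$ in probability for every $n\ge1$;
\item if $c=c^*$, then $\xi_k$ converges in distribution to the standard exponential law, which is the law of $n\eta_n$ under Fisher's rule.
\end{enumerate}
\end{theorem}

For $c=1$ the proof shows that $\xi_0,\xi_1,\xi_2$ have means $1$, $1/2$ and $5/24$, so the collapse is visible from the first round. The competition in \eqref{unif} between summation and truncation resembles that in the recursion of \citet{DR}, although we use no results on that model.

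\subsection{Proof of Theorem \ref{th:fixed}}

By \eqref{unif}, a rule is self-consistent if and only if $\eta_n\to0$ in probability and, with independent variables on the right,
\begin{equation}\label{lindley}
\eta_n\overset{d}{=}(\eta_n-Z_n)^++\eta_{n+1},\qquad n\ge1.
\end{equation}
Put $L_n(\lambda)=\E\,e^{-\lambda\eta_n}$. Since $(1-\lambda)\E\,e^{-\lambda(y-Z_n)^+}=e^{-\lambda y}-\lambda e^{-y}$ for $y\ge0$, equation \eqref{lindley} is equivalent to
$$(1-\lambda)L_n(\lambda)=L_{n+1}(\lambda)\{L_n(\lambda)-\lambda L_n(1)\}.$$
This is the Pollaczek--Khinchine formula for an M/G/1 queue with service time $\eta_{n+1}$ and sojourn time $\eta_n$. To make it linear, define
$$b_1=1,\qquad b_{n+1}=\frac{b_n}{L_n(1)},\qquad\beta_n=b_{n+1}-b_n,\qquad\frac{b_n}{L_n(\lambda)}=b_n+\lambda G_n(\lambda).$$
Then $G_n\ge0$, $G_n(1)=\beta_n$, and \eqref{lindley} becomes
\begin{equation}\label{linear}
\beta_n=\lambda G_n(\lambda)+(1-\lambda)G_{n+1}(\lambda),\qquad\lambda>0.
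\end{equation}

First let $\sigma$ be given. The integral in \eqref{fixed}, divided by $b_n$, is a Bernstein function of $\lambda$ vanishing at $0+$, and so is the Laplace exponent of a subordinator. Thus \eqref{fixed} is the Laplace transform of this subordinator at an independent standard exponential time. Setting $\lambda=1$ shows that the two definitions of $b_n$ agree, and
\begin{equation}\label{G}
\beta_n=\int\rho^{n-1}\sigma(\d\rho),\qquad G_n(\lambda)=\int\frac{\rho^{n-1}}{\rho+\lambda(1-\rho)}\,\sigma(\d\rho).
\end{equation}
These satisfy \eqref{linear}. As $\beta_n$ is nonincreasing, $1/L_n(1)=1+\beta_n/b_n\to1$, so $\eta_n\to0$ in probability. The rule is therefore self-consistent, and it determines $\sigma$ through the moments $\beta_n$.

Conversely, take a self-consistent rule. We show that $(\beta_n)$ is completely monotone. Put $\lambda=-z/(1-z)$ with $z<0$, so that \eqref{linear} reads $G_{n+1}=(1-z)\beta_n+zG_n$. Iterating, and using $\lambda G_1(\lambda)\to0$ as $\lambda\to0$, we get
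\begin{equation}\label{expand}
\frac{b_N}{L_N(\lambda)}=b_N-\sum_{j=1}^{N-1}\beta_{N-j}z^j+o(z^{N-1})=(1-z)\sum_{j=0}^{N-1}b_{N-j}z^j+o(z^{N-1})
\end{equation}
as $z\uparrow0$. So $L_N$ has a polynomial expansion of order $N-1$ at $0+$. Taking finite differences, $\E(1-e^{-h\eta_N})^{N-1}=O(h^{N-1})$, and Fatou's lemma shows that $\gamma_{i,N}=\E\,\eta_N^i/i!$ is finite for $i\le N-1$. Hence
$$(1-z)\{L_N(\lambda)-1\}=\sum_{i=1}^{N-1}\gamma_{i,N}\frac{z^i}{(1-z)^{i-1}}+o(z^{N-1}).$$
Substitute this and \eqref{expand} in the identity $b_N-b_N/L_N=(b_N/L_N)(L_N-1)$, and compare coefficients of $z^{N-n}$. For $1\le n<N$ this gives
\begin{equation}\label{coef}
\beta_n=\gamma_{1,N}\,b_{n+1}+\sum_{m=n+2}^N\ \sum_{i=2}^{N-1}b_m\,\gamma_{i,N}\binom{m-n-2}{i-2},
\end{equation}
where $\binom pq=0$ unless $0\le q\le p$.

All terms in \eqref{coef} are nonnegative and $b_N\ge1$. Taking $n=1$ and $m=N$ gives $\gamma_{i,N}\binom{N-3}{i-2}\le\beta_1$. Therefore $\gamma_{i,N}\to0$ as $N\to\infty$ for each $i\ge3$, and by Jensen's inequality also for $i=1,2$.

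Fix $J$ and consider \eqref{coef} for $n\le J$. The first term and the terms with $m\le J+1$ vanish as $N\to\infty$. Every other term has nonnegative alternating differences in $n$ on $\{1,\ldots,J\}$, because
$$\sum_{l=0}^j(-1)^l\binom jl\binom{p-l}{q}=\binom{p-j}{q-j}\ge0,\qquad p\ge j.$$
Hence $\sum_{l=0}^j(-1)^l\binom jl\beta_{n+l}\ge0$ whenever $n+j\le J$, and $J$ is arbitrary. By Hausdorff's moment theorem \citep[section VII.3]{Feller}, $\beta_n=\int\rho^{n-1}\sigma(\d\rho)$ for a finite measure $\sigma$ on $[0,1]$.

Since $\beta_n$ is bounded and $L_N(\lambda)\to1$, we have $G_N(\lambda)=O(N)$. For $\lambda>1$, iterating \eqref{linear} therefore gives
$$G_n(\lambda)=\sum_{j\ge0}\lambda^{-1}(1-\lambda^{-1})^j\beta_{n+j}.$$
This is \eqref{G}, which extends to all $\lambda>0$ by analyticity. Finally $\sigma(\{0\})=\lim_{\lambda\to0}\lambda G_1(\lambda)=0$, and \eqref{fixed} follows.

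If $\sigma=w\delta_1$ with $w>0$, then $\eta_n$ is exponential with rate $n-1+1/w$, which gives the posterior under the prior $\theta^{-1/w}\d\theta$. Conversely, posteriors under any prior satisfy $\Pi_2(t,\d\theta)\propto\theta^{-1}\Pi_1(t,\d\theta)$. So $L_1(1)L_2(1)=L_1(2)$, that is,
$$\int(1+\rho)\,\sigma(\d\rho)=\int\frac2{2-\rho}\,\sigma(\d\rho).$$
The left integrand is strictly larger on $(0,1)$, so $\sigma=w\delta_1$. The case $w=0$ would require the prior to have uncountably many atoms. This proves Theorem \ref{th:fixed}.

\subsection{Proof of Theorem \ref{th:phase}}

We use the following result of \citet{BC}. A positive sequence $(p_j)$ is log-concave if $p_j^2\ge p_{j-1}p_{j+1}$ for all $j\ge1$.

\begin{theorem}\label{th:BC}
If the positive sequence $1,p_1,p_2,\ldots$ is log-concave, then so is the sequence of coefficients of the formal power series $\exp(\sum_{j\ge1}p_js^j/j)$.
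\end{theorem}

We begin with the large sample form of \eqref{unif}. For $A>0$ and $N\ge1$ put
$$\epsilon_k(A,N)=\sup_{m\ge N}\E\exp(Am\,\eta_m^{(k)})-1 .$$

\begin{lemma}\label{lem:scaling}
All the $\epsilon_k(A,N)$ are finite, and
\begin{equation}\label{contract}
\log\{1+\epsilon_{k+1}(A,N)\}\le\frac{1+1/N}{A}\,\epsilon_k(A,N).
\end{equation}
As $n\to\infty$, $n\eta_n^{(k)}$ converges in distribution to some $\xi_k$, with convergence of moments and moment generating functions. The numbers $a_j^{(k)}=\E\,\xi_k^j/j!$ satisfy $a^{(0)}_j=c^j/j!$ and
\begin{equation}\label{moments}
\sum_{j\ge0}a_j^{(k+1)}s^j=\exp\Big(\sum_{j\ge1}a_{j+1}^{(k)}\,\frac{s^j}j\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge0$, $m\ge n\ge N$ and $s=An$,
$$\E\,e^{s(y-Z_m)^+}-1=\int_0^y(e^{s(y-z)}-1)e^{-z}\,\d z\le\frac{e^{sy}-1-sy}{s}\le\frac{n}{Am^2}(e^{Amy}-1).$$
Using independence in \eqref{unif}, $\log x\le x-1$ and $\sum_{m\ge n}n/m^2\le1+1/n$, we obtain \eqref{contract}. Finiteness follows by induction on $k$.

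Suppose the convergence holds for $k$, and let $Y_m=(\eta^{(k)}_m-Z_m)^+$. The $j$th moment of $(y-Z_m)^+$ is $\int_0^y(y-z)^je^{-z}\,\d z$, which is within $y^{j+2}$ of $y^{j+1}/(j+1)$. Hence $m^{j+1}\E\,Y_m^j\to j!\,a_{j+1}^{(k)}$. The $j$th cumulant of $Y_m$ differs from its $j$th moment by products of two or more moments of total order $j$, and these are $O(m^{-j-2})$. Summing over $m\ge n$, the $j$th cumulant of $n\eta_n^{(k+1)}$ tends to $(j-1)!\,a^{(k)}_{j+1}$. Together with the bounds on exponential moments, this gives the convergence for $k+1$ and \eqref{moments}.
\end{proof}

Write $u_k=a_1^{(k)}=\E\,\xi_k$. By \eqref{moments} and induction, for $j\ge1$ the number $a_j^{(k)}$ is a nonzero polynomial in $c$ with nonnegative coefficients and no term of degree below $j+k$. Thus
\begin{equation}\label{degree}
a_j^{(k)}(c)\le(c/c')^{j+k}a_j^{(k)}(c'),\qquad c\le c',\quad j\ge1.
\end{equation}
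Also $u_{k+1}=a_2^{(k)}\ge u_k^2/2$ by Jensen's inequality. So either $u_k\le2$ for all $k$, or $u_k\to\infty$. The recursion \eqref{moments} is monotone and fixes the sequence $a_j\equiv1$, so it preserves the property that $a_j\le1$ for all $j$. In particular $(u_k)$ is bounded when $c\le1$. The set of $c$ for which $(u_k)$ is bounded is therefore an interval $(0,c^*]$ with $1\le c^*\le2$. This defines $c^*$.

\begin{lemma}\label{lem:critical}
If $c\ge c^*$, then $u_k\ge1$ and $a_j^{(k)}\le u_k^j$ for all $j$ and $k$. If $c=c^*$, then $a_j^{(k)}\to1$ as $k\to\infty$, for every $j$. Moreover $1.57<c^*<1.71$.
\end{lemma}

\begin{proof}
The sequence $(a_j^{(0)})_{j\ge0}$ is log-concave. If $(a_j^{(k)})_{j\ge0}$ is log-concave and $u_k\ge1$, then $1,a_2^{(k)},a_3^{(k)},\ldots$ is log-concave, and so is $(a_j^{(k+1)})_{j\ge0}$ by Theorem \ref{th:BC}. Hence, whenever $u_0,\ldots,u_{k-1}\ge1$, the ratios $r_j^{(k)}=a_{j+1}^{(k)}/a_j^{(k)}$ are at most $r_0^{(k)}=u_k$, and $a_j^{(k)}\le u_k^j$.

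Suppose there were a first $k$ with $u_k(c^*)<1$. For $c$ slightly above $c^*$ we would still have $u_0,\ldots,u_{k-1}\ge1>u_k$. Then $a_j^{(k)}\le1$ for all $j$, so the means would stay bounded, contrary to the definition of $c^*$. Since $u_k$ increases with $c$, the first claim follows.

Let $c=c^*$. Differentiating \eqref{moments} gives $ja_j^{(k+1)}=\sum_{i=1}^ja_{i+1}^{(k)}a_{j-i}^{(k+1)}$. The same identity for $j+1$ can be written as
$$(j+1)a_{j+1}^{(k+1)}=u_{k+1}a_j^{(k+1)}+\sum_{i=1}^jr_{i+1}^{(k)}\,a_{i+1}^{(k)}a_{j-i}^{(k+1)} .$$
Comparing the two, for $j\ge1$,
\begin{equation}\label{ratio}
(j+1)\,r_j^{(k+1)}\ge u_{k+1}+j\min_{2\le i\le j+1}r_i^{(k)} .
\end{equation}
Since $u_{k+1}\ge1$ and $1+jk/(j+k+1)=(j+1)(k+1)/(j+k+1)$, induction on $k$ gives
\begin{equation}\label{squeeze}
\frac k{j+k}\le r_j^{(k)}\le u_k,\qquad j\ge1.
\end{equation}
Taking $j=1$ in \eqref{ratio}, we have for $k\ge1$
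$$u_{k+1}=u_kr_1^{(k)}\ge\frac{u_k}2\Big(u_k+\frac{k-1}{k+1}\Big).$$
So $\bar u=\limsup_ku_k\in[1,2]$ satisfies $\bar u\ge\bar u(\bar u+1)/2$, which forces $u_k\to1$. By \eqref{squeeze} every ratio tends to 1, and hence $a_j^{(k)}\to1$.

Finally, three applications of \eqref{moments} give
$$u_3(c)=\frac{c^8}{128}+\frac{c^7}{96}+\frac{c^6}{72}+\frac{c^5}{48}+\frac{c^4}{144}.$$
As $u_3(1.57)<0.99<u_3(c^*)$, we have $c^*>1.57$. For $c=1.71$ we have $c'=u_3(c)>1.72$. Jensen's inequality gives $a_j^{(3)}(c)\ge a_j^{(0)}(c')$, so by monotonicity and \eqref{degree},
$$u_{k+3}(c)\ge u_k(c')\ge(c'/c)\,u_k(c).$$
The means are therefore unbounded, and $c^*<1.71$.
\end{proof}

Part iii) of Theorem \ref{th:phase} follows from Lemma \ref{lem:critical} by the method of moments. It remains to carry the other two regimes back to a fixed sample size.

Let $c<c^*$ and choose $1<A<c^*/c$. By \eqref{degree} and Lemma \ref{lem:critical},
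$$\E\,e^{A\xi_k}-1\le(c/c^*)^k\sum_{j\ge1}\{A\,c\,u_k(c^*)/c^*\}^j\to0\qquad\mbox{as }k\to\infty.$$
Choose $N_0$ with $q=(1+1/N_0)/A<1$, and $\delta>0$ with $e^{q\delta}-1<\delta$. By convexity there is $q'<1$ such that $e^{qx}-1\le q'x$ on $[0,\delta]$. By Lemma \ref{lem:scaling} there are $k_0$ and $N\ge N_0$ with $\epsilon_{k_0}(A,N)\le\delta$. Then \eqref{contract} gives $\epsilon_k(A,N)\to0$. In particular $w_n^{(k)}=\E\exp(\eta_n^{(k)})\to1$ for each $n\ge N$.

For smaller $n$, note that $\E\,e^{(y-Z_n)^+}=\cosh y\le(e^y+1)/2$ for $y\ge0$. Separating the first term of \eqref{unif},
$$w_n^{(k+1)}\le w_{n+1}^{(k+1)}\,\frac{w_n^{(k)}+1}2 .$$
All these numbers are finite and at least 1, so $w_{n+1}^{(k)}\to1$ implies $w_n^{(k)}\to1$. Downward induction on $n$ proves part i).

Now let $c>c^*$. Then $u_k\to\infty$, and $\E\,\xi_k^2\le2u_k^2$ by Lemma \ref{lem:critical}. The Paley--Zygmund inequality gives $\P(\xi_k>u_k/4)\ge9/32$. So we can find $k$, $y\ge320$ and $N\ge320$ such that
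\begin{equation}\label{grow}
\P(\eta_m^{(k)}\ge y/m)\ge1/4\qquad\mbox{for all }m\ge N.
\end{equation}
We show that \eqref{grow} then holds with $(k,y)$ replaced by $(k+1,4y)$. Fix $n\ge N$ and put $x=y/(2n)$. By \eqref{unif}, $\eta_n^{(k+1)}$ is stochastically at least
$$S=\sum_{m=n}^{2n-1}I_m(x-Z_m)^+,$$
where the $I_m$ are Bernoulli$(1/4)$ and all variables are independent. Since $\E(x-Z_m)^+=x-1+e^{-x}\ge x^2/(2+x)$,
$$\E\,S\ge\frac{nx^2}{4(2+x)}=\frac{x}{16/y+4/n}\ge16x,\qquad\var\,S\le x\,\E\,S.$$
Chebyshev's inequality gives $\P(S\ge8x)\ge3/4$, and $8x=4y/n$, as required.

Repeating this step shows that, for every $m\ge N$ and every $K$,
$$\liminf_{k\to\infty}\P\{(\eta_m^{(k)}-Z_m)^+>K\}\ge1/4.$$
For any $n$, the sum \eqref{unif} contains arbitrarily many independent terms of this kind. Hence $\P(\eta_n^{(k)}\le K)\to0$. This proves part ii) and completes the proof of Theorem \ref{th:phase}.

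\section{Discussion}

In a regular one-parameter natural exponential family, the plug-in Doob fiducial distribution is the first term of an increasing approximation to a particular Bayes posterior. That posterior is the least dispersed report which is centred at the sample mean and agrees with its own predictions. In the uniform model the same requirement of agreement admits many non-Bayesian rules, and the iteration degenerates from every start with $c\ne c^*$.

Several questions remain. We have proved uniqueness of the centred self-consistent rule only for bounded support; for unbounded support we have shown only that $B$ is the least such rule. The convex order arguments are one dimensional, so they cover neither vector parameters nor the score and regression updates of \citet{BHW}. Finally, part iii) of Theorem \ref{th:phase} lets $n\to\infty$ first. We have not determined the limit of the critical iteration at a fixed sample size.

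\begin{thebibliography}{99}

\bibitem[Aldous and Bandyopadhyay(2005)]{AB}
D.~J. Aldous and A.~Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Annals of Applied Probability}, 15:1047--1110, 2005.

\bibitem[Battaglia et~al.(2026)]{VPR}
L.~Battaglia, S.~Cortinovis, C.~Holmes, D.~T. Frazier, and J.~Jewson. Variational predictive resampling. arXiv:2605.11168, 2026.

\bibitem[Bayraktar and Wang(2026)]{BW}
E.~Bayraktar and Y.~Wang. Convex order and preservation of convexity for Bayesian posterior updates. arXiv:2609.05065, 2026.

\bibitem[Bender and Canfield(1996)]{BC}
E.~A. Bender and E.~R. Canfield. Log-concavity and related properties of the cycle index polynomials. \emph{Journal of Combinatorial Theory, Series A}, 74:57--70, 1996.

\bibitem[Berti et~al.(2004)]{BPR}
P.~Berti, L.~Pratelli, and P.~Rigo. Limit theorems for a class of identically distributed random variables. \emph{Annals of Probability}, 32:2029--2052, 2004.

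\bibitem[Bissiri et~al.(2025)]{BHW}
P.~G. Bissiri, C.~Holmes, and S.~G. Walker. A new look at fiducial inference. arXiv:2504.19172, 2025.

\bibitem[Brown(1986)]{Brown}
L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, Hayward, 1986.

\bibitem[Derrida and Retaux(2014)]{DR}
B.~Derrida and M.~Retaux. The depinning transition in presence of disorder: a toy model. \emph{Journal of Statistical Physics}, 156:268--290, 2014.

\bibitem[Diaconis and Ylvisaker(1979)]{DY}
P.~Diaconis and D.~Ylvisaker. Conjugate priors for exponential families. \emph{Annals of Statistics}, 7:269--281, 1979.

\bibitem[Doob(1949)]{Doob}
J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris, 1949.

\bibitem[Feller(1971)]{Feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, New York, second edition, 1971.

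\bibitem[Fisher(1930)]{Fisher}
R.~A. Fisher. Inverse probability. \emph{Proceedings of the Cambridge Philosophical Society}, 26:528--535, 1930.

\bibitem[Fong et~al.(2023)]{FHW}
E.~Fong, C.~Holmes, and S.~G. Walker. Martingale posterior distributions. \emph{Journal of the Royal Statistical Society, Series B}, 85:1357--1391, 2023.

\bibitem[Fong and Yiu(2024)]{FY}
E.~Fong and A.~Yiu. Asymptotics for parametric martingale posteriors. arXiv:2410.17692, 2024.

\bibitem[Holmes and Walker(2023)]{HW}
C.~Holmes and S.~G. Walker. Statistical inference with exchangeability and martingales. \emph{Philosophical Transactions of the Royal Society A}, 381:20220143, 2023.

\bibitem[Karlin and Novikoff(1963)]{KN}
S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13:1251--1279, 1963.

\bibitem[Mach et~al.(2018)]{MSS}
T.~Mach, A.~Sturm, and J.~M. Swart. A new characterization of endogeny. \emph{Mathematical Physics, Analysis and Geometry}, 21:30, 2018.

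\bibitem[Shaked(1980)]{Shaked}
M.~Shaked. On mixtures from exponential families. \emph{Journal of the Royal Statistical Society, Series B}, 42:192--198, 1980.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, New York, 2007.

\bibitem[Whitt(1985)]{Whitt}
W.~Whitt. Uniform conditional variability ordering of probability distributions. \emph{Journal of Applied Probability}, 22:619--633, 1985.

\end{thebibliography}

\end{document}
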